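\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Equilibrium Existence in the Interconnection Game with a Hub and Full Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the game of Moradi Shahrivar and Sundaram in which the nodes of a network $G_1$ buy edges to a network $G_2$, each with its own edge cost and its own nonincreasing benefit function of distance. Their main theorem states that a pure Nash equilibrium exists when $G_2$ has a hub (a node adjacent to all of its other nodes) and every player depends on all of $G_2$. We give a short, self-contained proof. As in their work, the problem reduces to deciding who buys a single edge to the hub. We then observe that a player abandons such an edge only if someone else has meanwhile bought one from a smaller distance to the hub. Profitable moves therefore cannot cycle. The proof assigns no radii to the players and does not order them. Under the same assumptions, it also shows that sequential best responses, with a fixed convention for ties, converge from every starting point and in every order.
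\end{abstract}

\begin{IEEEkeywords}
Interconnected Networks, Nash Equilibria, Best Response Dynamics, Hub-and-Spoke.
\end{IEEEkeywords}

\section{Introduction}

Many networks are built by agents who weigh the price of an edge against the value of being close to other nodes. Standard models of this tradeoff concern the formation of a single network \cite{JW,FLMPS}. Moradi Shahrivar and Sundaram \cite{MS} asked what happens when two networks $G_1$ and $G_2$ already exist and the nodes of $G_1$ choose the edges between them. The players in their game are heterogeneous, so one may be content to use the edges of another while the converse fails. Asymmetric free riding of this kind can destroy pure equilibria in other network games \cite{PP}.

The main theorem of \cite{MS}, Theorem~2 there, shows that a pure equilibrium does exist if $G_2$ has a hub and every player depends on all of $G_2$. Its proof rests on four lemmas, two corollaries and two propositions. It attaches two radii to each player with a high edge cost, distinguishes four groups of players, and verifies a six-step algorithm that treats the last group in order of radius.

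In this paper, we prove the same theorem by letting the players move in any order and showing that they must stop. We retain from \cite{MS} the reduction to at most two actions per player, which we derive from one inequality (Lemma~\ref{lem:actions}). The rest of their argument is replaced by the reversal of a path (Lemma~\ref{lem:descent}). If node $x_i$ gives up its edge to the hub $h$ in favor of a new route $x_i\cdots x_j h$, then $x_j$ bought its own edge while the equally short route $x_j\cdots x_i h$ was available. Hence the purchase made closest to the hub is never undone. Apart from definitions, these two lemmas and one concluding paragraph are the entire proof, and no outside result is used.

\section{Definitions}

All networks are finite, simple and undirected. We write $d_G(v,w)$ for the number of edges on a shortest path between $v$ and $w$ in $G$, or $\infty$ if there is no such path. A \emph{hub} of a network is a node adjacent to all of its other nodes. Having a hub is what \cite{MS} calls containing a star subgraph.

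\section{Interconnection Network Design Game}

The game is played on networks $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ with disjoint node sets, where $V_1=\{x_1,\dots,x_n\}$ and $|V_2|=m$.

\begin{definition}[\cite{MS}]
In the \emph{interconnection network design game with distance utilities} (INDG), each node $x_i$ belongs to a player $P_i$. This player has a dependency set $I_i\subseteq V_2$, an edge cost $c_i>0$, and a nonnegative, nonincreasing benefit function $b_i$ with $b_i(\infty)=0$. Its action is a set of edges $W_i\subseteq\{x_i\}\times V_2$. A \emph{profile} $(W_1,\dots,W_n)$ produces the network $G$ on $V_1\cup V_2$ with edge set $E_1\cup E_2\cup W_1\cup\dots\cup W_n$, in which $P_i$ earns
\[
u_i=\sum_{y\in I_i} b_i\big(d_G(x_i,y)\big)-c_i|W_i|.
\]
A profile is a \emph{pure Nash equilibrium} if no player can earn strictly more by changing only its own action.
\end{definition}

Unless we say otherwise, $G_2$ has a hub and \emph{dependencies are full}, i.e., $I_i=V_2$ for all $i$. In the language of \cite{MS}, the second condition says that the dependency network $G_I$ is complete bipartite. We fix one hub $h$ and write $e_i=(x_i,h)$.

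\section{Characteristics of the Best Responses}

Following \cite{MS}, we call $P_i$ \emph{low-cost} if $b_i(1)-c_i\ge b_i(2)$, and \emph{high-cost} otherwise.

\begin{lemma}\label{lem:actions}
Whatever the other players do:
\begin{enumerate}
\item for a low-cost player $P_i$, the action $\{x_i\}\times V_2$ is a best response;
\item for a high-cost player $P_i$, the action $\{e_i\}$ is best among the nonempty actions, and it earns an amount $a_i$ that does not depend on the other players.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
An action with $k$ edges makes exactly $k$ nodes of $V_2$ adjacent to $x_i$, so
\begin{equation}\label{eq:bound}
u_i\le k\big(b_i(1)-c_i\big)+(m-k)\,b_i(2).
\end{equation}
Since $h$ is a hub, equality holds if the action contains $e_i$. The right side is nondecreasing in $k$ for a low-cost player and decreasing in $k$ for a high-cost player. Take $k=m$ and $k=1$, respectively.
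\end{IEEEproof}

\section{Nash Equilibrium of INDG for Networks with a Hub}

We say that a high-cost player $P_i$ \emph{buys} if it strictly gains by changing its action from $\emptyset$ to $\{e_i\}$ and does so. It \emph{sells} if it makes the reverse change, again with a strict gain. The \emph{distance of a purchase} by $P_i$ is the distance from $x_i$ to $h$ just before that purchase, which may be $\infty$.

\begin{lemma}\label{lem:descent}
In a sequence of purchases and sales, suppose that $P_i$ buys at distance $t$ and sells at its next move. Then, between these two moves, some player buys at a distance less than $t$.
\end{lemma}

\begin{IEEEproof}
Let $G$ be the network just before the purchase and $G'$ the network just after the sale. Player $P_i$ pays for no edge in either, yet it earns less than $a_i$ in $G$ and more than $a_i$ in $G'$. As $b_i$ is nonincreasing, some $y\in V_2$ is closer to $x_i$ in $G'$ than in $G$.

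A shortest path from $x_i$ to $y$ in $G'$ must then use an edge $e_j$ bought between the two moves. In particular it visits $h$, after which it uses only $E_2$, because $h$ is a hub. So it begins with a path $x_i\cdots x_j h$, of length $s$ say. We have $s<t$, since
\[
s+d_{G_2}(h,y)=d_{G'}(x_i,y)<d_G(x_i,y)\le t+d_{G_2}(h,y).
\]
The segment $x_i\cdots x_j$ avoids $h$, so its edges are present throughout the sequence. The edge $e_i$ is present between the two moves. Thus, when $P_j$ bought, it already had the path $x_j\cdots x_i h$ of length $s$.
\end{IEEEproof}

We can now prove \cite[Theorem~2]{MS}.

\begin{theorem}\label{thm:nash}
If $G_2$ has a hub and dependencies are full, then the INDG has a pure Nash equilibrium, for every network $G_1$ and all edge costs and benefit functions.
\end{theorem}

\begin{IEEEproof}
Give each low-cost player all of its edges and each high-cost player none. Let the high-cost players buy and sell, one at a time, for as long as any of them can. If this stops, the profile is a Nash equilibrium by Lemma~\ref{lem:actions}. Otherwise some profile recurs, giving a cycle of moves that can be repeated forever. The cycle contains a purchase, and each of its purchases is later undone. This contradicts Lemma~\ref{lem:descent}, applied to a purchase of minimum distance in the cycle.
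\end{IEEEproof}

This completes the proof of the main theorem. The rest of the section illustrates the argument and records some by-products.

\begin{example}
Let $G_1$ be the edge $(x_1,x_2)$ and $G_2$ the edge $(h,y)$, with $c_1=c_2=1$. Let $b_1(d)=2$ for $d\le3$ and $b_2(d)=2$ for $d\le2$, all other benefits being zero. Both players are high-cost, and $a_1=a_2=3$. From the empty profile, $P_1$ buys at distance $\infty$. Then $P_2$, who earns only $2$ as a free rider, buys at distance $2$. Now $P_1$ sells and earns $4$, and the profile is an equilibrium. Only the purchase at the smaller distance survives.
\end{example}

The proof of Theorem~\ref{thm:nash} did not restrict the order of the moves, and the starting profile can be freed as well.

\begin{corollary}\label{cor:dynamics}
Assume that $G_2$ has a hub and dependencies are full. Start from any profile. At each step, let any one player $P_i$ who is not playing a best response switch to one, choosing $\{x_i\}\times V_2$ if it is low-cost, and $\emptyset$ or $\{e_i\}$ if it is high-cost. Then a Nash equilibrium is reached in finitely many steps.
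\end{corollary}

\begin{IEEEproof}
Such best responses exist by Lemma~\ref{lem:actions}. An infinite run would contain a cycle, which could be repeated forever. A low-cost player moves at most once, so only high-cost players move in the cycle, each alternating between $\emptyset$ and $\{e_i\}$. This is a cycle of purchases and sales, which Lemma~\ref{lem:descent} excludes as before.
\end{IEEEproof}

\begin{remark}[Partial dependencies]\label{rem:partial}
Theorem~\ref{thm:nash} holds for any $G_2$ and any dependency sets, provided that there is one node $h\in V_2$ such that, for every high-cost player $P_i$, the set $I_i$ contains $h$ and otherwise only neighbors of $h$. Indeed, \eqref{eq:bound} holds with $|I_i|$ in place of $m$ and $k=\min\{|W_i|,|I_i|\}$. Equality is attained by $\{x_i\}\times I_i$, which becomes the action of a low-cost player, and by $\{e_i\}$ for a high-cost player. In Lemma~\ref{lem:descent} the node $y$ now lies in $I_i$, so it is still $h$ or a neighbor of $h$. Nothing else changes.
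\end{remark}

\begin{remark}[Number of moves]\label{rem:order}
We claim no polynomial bound on the number of moves in an arbitrary order. If a fast algorithm is wanted, the ordering idea of \cite{MS,Chun} can be added to the argument. Let $H$ be the starting network in the proof of Theorem~\ref{thm:nash}. A path either avoids $h$ or visits it, so every later network $G$ satisfies
\[
d_G(x_i,y)=\min\{d_H(x_i,y),\ d_G(x_i,h)+d_{G_2}(h,y)\}\qquad (y\in V_2).
\]
Hence a high-cost player $P_i$ without edges can buy exactly when $d_G(x_i,h)$ lies in a certain upward closed set $T_i\subseteq\{1,2,\dots,\infty\}$. These sets are nested. Offer each high-cost player one chance to buy, in decreasing order of $T_i$ under inclusion. Those who decline cannot buy afterwards, since distances only shrink. If a buyer $P_i$ could sell at the end, the proof of Lemma~\ref{lem:descent} would give $s=d_{G'}(x_i,h)\notin T_i$ and a later buyer $P_j$ at distance at most $s$. Then $s\in T_j\subseteq T_i$, which is absurd. So this single pass ends in an equilibrium.
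\end{remark}

\begin{remark}[Complexity without a hub]
For arbitrary $G_2$, finding a best response is NP-hard \cite[Theorem~1]{MS}. The reduction from Dominating Set given there can also be shortened. Take a single player with $I_1=V_2$, $c_1=b_1(1)=b_1(2)=1$, and $b_1(d)=0$ for $d\ge3$. Linking to $D\subseteq V_2$ earns $m-|D\cup U|$, where $U$ is the set of nodes of $G_2$ neither in $D$ nor adjacent to it. The set $D\cup U$ is dominating, and equals $D$ when $D$ is dominating. So the player can earn at least $m-k$ if and only if $G_2$ has a dominating set of size at most $k$.
\end{remark}

\section{Related Network Games}

After Lemma~\ref{lem:actions}, the INDG resembles the selfish caching game of Chun et al.\ \cite{Chun}, where each node either pays for a copy of an object or uses the nearest copy. They construct a pure equilibrium greedily, in increasing order of a distance threshold, and \cite{MS} applies the same principle. To follow that route for the INDG, even in the economical form of Remark~\ref{rem:order}, one must show that each decision is a threshold rule in a single distance, order the thresholds, and check buyers and free riders separately. The proof of Theorem~\ref{thm:nash} has none of these steps. It never computes the utility of a free rider, and uses only the fact that a larger benefit requires some shorter distance.

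Games with local public goods are also close. Their specialized equilibria are described by maximal independent sets in undirected networks \cite{BK} and by kernels in directed networks \cite{HSXZ}. In the directed case they need not exist \cite{PP,HSXZ}. Lemma~\ref{lem:descent} shows what prevents this failure here: preferences may be asymmetric, but paths can be reversed.

Deducing existence from the absence of improvement cycles is a standard method \cite{MoSh}. Milchtaich \cite{Mil} excludes such cycles by an extremal choice in two-strategy congestion games with player-specific payoffs. In capacitated caching games, Gopalakrishnan et al.\ \cite{Gop} use the symmetry of distances to exclude cyclic preferences among nodes. The contribution of this paper is Lemma~\ref{lem:descent}, which identifies the distance of a purchase as the quantity to minimize. We are not aware of an earlier proof of Theorem~\ref{thm:nash} along these lines.

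\section{Conclusion}

We gave a short proof that the INDG has a pure Nash equilibrium when $G_2$ has a hub and dependencies are full. One inequality leaves each player at most two relevant actions, and one path reversal shows that profitable switches between them cannot cycle. The argument relies on all the edges that change having a common endpoint, so it does not settle the question, raised in \cite{MS}, of existence for arbitrary $G_2$. It would also be of interest to know how long the dynamics of Corollary~\ref{cor:dynamics} can run under the worst order of moves.

\begin{thebibliography}{10}

\bibitem{JW}
M.~O. Jackson and A.~Wolinsky, ``A strategic model of social and economic networks,'' \emph{Journal of Economic Theory}, vol.~71, pp.~44--74, 1996.

\bibitem{FLMPS}
A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker, ``On a network creation game,'' in \emph{Proc. ACM Symposium on Principles of Distributed Computing}, 2003.

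\bibitem{MS}
E.~Moradi Shahrivar and S.~Sundaram, ``The game-theoretic formation of interconnections between networks,'' arXiv:1605.06821, 2016.

\bibitem{PP}
C.~Papadimitriou and B.~Peng, ``Public goods games in directed networks,'' arXiv:2106.00718, 2021.

\bibitem{Chun}
B.-G. Chun, K.~Chaudhuri, H.~Wee, M.~Barreno, C.~H. Papadimitriou, and J.~Kubiatowicz, ``Selfish caching in distributed systems: A game-theoretic analysis,'' in \emph{Proc. ACM Symposium on Principles of Distributed Computing}, 2004.

\bibitem{BK}
Y.~Bramoull\'e and R.~Kranton, ``Public goods in networks,'' \emph{Journal of Economic Theory}, vol.~135, pp.~478--494, 2007.

\bibitem{HSXZ}
J.~Huang, Y.~Sun, F.~Xu, and W.~Zhao, ``Public goods provision in directed networks: A kernel approach,'' arXiv:2512.23193, 2025.

\bibitem{MoSh}
D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol.~14, pp.~124--143, 1996.

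\bibitem{Mil}
I.~Milchtaich, ``Congestion games with player-specific payoff functions,'' \emph{Games and Economic Behavior}, vol.~13, pp.~111--124, 1996.

\bibitem{Gop}
R.~Gopalakrishnan, D.~Kanoulas, N.~N. Karuturi, C.~Pandu Rangan, R.~Rajaraman, and R.~Sundaram, ``Cache me if you can: Capacitated selfish replication games in networks,'' arXiv:1007.2694, 2010.

\end{thebibliography}

\end{document}
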